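\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\BOX}{\hfill\rule{2.2mm}{2.2mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\mathop{\rm co}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Approaching Stationary Points of Well-Conditioned\\ Bilevel Programs Is CLS-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
Barrier-smoothing methods for constrained bilevel programs have stationary accumulation points even when strict complementarity fails. This paper determines the complexity of getting close to a stationary point. We consider a linear upper level objective on a box and a strongly convex quadratic lower level problem on the nonnegative orthant, with normalized rational data and condition number at most three. We prove that computing a point within distance $\varepsilon$ of an $\varepsilon$-Clarke stationary point is complete for the class ${\rm CLS}={\rm PPAD}\cap{\rm PLS}$, with $1/\varepsilon$ given in unary. Hence no algorithm runs in time polynomial in the input length and $1/\varepsilon$, unless every problem in CLS can be solved in polynomial time. The lower bound also holds for the stationarity concepts of the barrier-smoothing algorithm of Xu, Dai, Liu and Wang. The completeness result extends to ReLU networks of sufficiently large constant depth with polynomially bounded weights. The proof uses a collapsible complex of certificates to cancel the saddle points that arise when a solution found at an exponentially small scale is magnified.

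\medskip
{\bf Key Words.} Bilevel programs, Clarke stationarity, Barrier smoothing, Computational complexity, Continuous local search

\section{Introduction}
In a bilevel program, a leader chooses $x$ and is evaluated at the solution $y(x)$ of a lower level problem. If the lower level has inequality constraints, then $y(x)$ may be nondifferentiable wherever strict complementarity fails, and the leader faces a nonsmooth nonconvex problem. Global minimization is intractable in general \cite{blpv}, so algorithms aim at stationary points. We ask how hard it is to get close to one.

We study the problem
\begin{equation}
\begin{array}{ll}
\displaystyle\min_{x} & \phi(x):=c^Tx+e^Ty(x)\\
{\rm s.t.} & x\in X:=[-1,1]^d,
\end{array}
\tag{BP}
\end{equation}
where $y(x)\in\R^l$ solves the lower level program
\begin{equation}
\begin{array}{ll}
\displaystyle\min_{y} & \frac12 y^THy-(Bx+b)^Ty\\
{\rm s.t.} & y\geq 0.
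\end{array}
\tag{P$_x$}
\end{equation}
Throughout, the data are rational, $H$ is symmetric, and
\begin{equation}\label{norm}
\|H-I\|\leq\tfrac12,\qquad \|B\|,\ \|b\|,\ \|c\|,\ \|e\|\leq 1.
\end{equation}
Thus the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC) hold for $({\rm P}_x)$ at every $x$, with absolute constants, and $\phi$ is Lipschitz continuous with modulus $3$.

\subsection{Existing Methods and Lower Bounds}
Xu, Dai, Liu and Wang \cite{xdlw} replace the lower level solution mapping by a barrier smoothing. Under LICQ and SSOSC, they show that the limits of the smoothed Jacobians belong to an explicit set of matrices taken from Dai and Zhang \cite{dz}. Under further boundedness assumptions, they conclude that their algorithm accumulates at points that are stationary with respect to this set. The guarantee is asymptotic. Other barrier methods are analyzed in \cite{hg,jlhz}, and \cite{jlhz} gives iteration bounds for the smoothed problem with a fixed barrier parameter.

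Polynomial bounds for the nonsmooth problem are known for Goldstein stationarity, which allows gradients from a whole ball to be averaged. See \cite{zljsj} for Lipschitz functions, \cite{kpwzs} for linearly constrained bilevel programs, and \cite{dy,k26} for recent lower bounds on deterministic methods. A Goldstein stationary point can be far from every approximate Clarke stationary point. Kornowski and Shamir \cite{ks} proved that approaching the latter needs exponentially many queries to a local oracle. Their argument hides a direction in a black box, so it does not apply to an explicitly given problem such as (BP).

For explicit piecewise affine functions, testing the stationarity of a given point is hard \cite{ts,ye}, but this does not imply that finding a stationary point is hard. For smooth functions, Fearnley, Goldberg, Hollender and Savani \cite{fghs,fghsqp} showed that finding a Karush-Kuhn-Tucker (KKT) point is complete for the class CLS of \cite{dp}, even for quadratic programs. These results need a tolerance that is exponentially small relative to the smoothness constant, since gradient descent succeeds at any inverse polynomial tolerance.

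\subsection{Research Motivation and Contributions}
The results above leave open whether the asymptotic guarantees of smoothing methods can be given a polynomial rate, by those methods or by any other. Our contributions are the following.
\begin{itemize}
\item[{\rm (i)}] Exact complexity: Under (\ref{norm}), computing a point within distance $\varepsilon$ of an $\varepsilon$-Clarke stationary point of (BP) is CLS-complete when $1/\varepsilon$ is given in unary (Theorem \ref{main}). Thus a coarse approximation for (BP) is as hard as an exponentially accurate KKT point of a general smooth problem.
\item[{\rm (ii)}] Limits of smoothing: The lower bound also holds for the C- and B-stationary points of \cite{xdlw}. For these two concepts we prove hardness only. Unless CLS is solvable in polynomial time, no efficiently computable smoothing is consistent at a polynomial rate (Corollary \ref{nosmooth}).
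\item[{\rm (iii)}] Explicit Lipschitz functions: The completeness result holds for ReLU networks of sufficiently large constant depth with polynomially bounded weights (Corollary \ref{relu}). This is a counterpart of the oracle bound of \cite{ks} for algorithms that see the whole function.
\end{itemize}
The dimensions of our hard instances grow, and the vector $b$ encodes exponentially small scales with polynomially many bits.

The reduction makes a descent path perform an exponentially long computation at a tiny scale and then magnifies the answer. A binary counter organizes the magnification, in the spirit of the pebbling arguments of \cite{ben,fgms}. Each correct answer opens a descending channel, and a small shift toward the channel removes the local minimizer at its entrance. This device comes from \cite{ks}. The main difficulty is that there are many correct answers, and every other channel leaves a saddle point near the origin. To cancel these saddle points we connect the channels according to a contractible clique complex and pair its simplices by a decision tree, as in the theory of evasiveness \cite{forman,kss}. Finally, the resulting function is represented exactly in the form (BP). Geometric weights were used in \cite{fghsqp} to simulate circuits by quadratic programs. We also cancel the feedback between layers, so that the simulation has no error at any scale.

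Section 2 collects the stationarity concepts and the facts about CLS that we need. Section 3 represents networks by lower level problems. Section 4 constructs the graphs of certificates, and Section 5 turns them into an objective function. Section 6 proves the main theorem, and Section 7 contains concluding remarks.

Norms without a subscript are Euclidean or spectral norms. We write $a_+=\max\{a,0\}$, componentwise for vectors, $\co$ for the convex hull, $\partial_C$ for the Clarke subdifferential, and $N_X(x)$ for the normal cone to $X$. The bracket $[\,\cdot\,]$ equals $1$ if the statement in it is true and $0$ otherwise. Bit strings are identified with sign vectors when convenient.

\section{Preliminaries}
\subsection{Stationary points of the bilevel program}
Let $u(x):=Hy(x)-Bx-b$ be the multiplier of $({\rm P}_x)$. Let $\mathcal W(x)$ consist of the diagonal matrices $W$ with entries in $[0,1]$ such that $W_{ii}=1$ if $y_i(x)>0$ and $W_{ii}=0$ if $u_i(x)>0$. For such $W$, the linearized KKT system
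\begin{equation}\label{lin}
\dot y=W(\dot y-\dot u),\qquad \dot u=H\dot y-B\dot x
\end{equation}
has the unique solution $\dot y=V_W\dot x$, where $V_W:=(I-W(I-H))^{-1}WB$ and $\|V_W\|\leq2$. Put
\[
M(x):=\{c+V_W^Te:\ W\in\mathcal W(x)\}.
\]
For (BP), C-stationarity in the sense of \cite{xdlw} means $0\in M(x)+N_X(x)$, and B-stationarity in that paper further restricts $W$ to have entries in $\{0,1\}$.

For $\mathcal I\subseteq\{1,\dots,l\}$, the equations $y_i=0$ for $i\notin\mathcal I$ and $u_i=0$ for $i\in\mathcal I$, together with $u=Hy-Bx-b$, determine $(y,u)$ as an affine function of $x$. We call the polyhedron $P_{\mathcal I}$ on which this function is nonnegative a {\em piece}. The pieces cover $\R^d$ and have descriptions of polynomial size. On $P_{\mathcal I}$ the function $\phi$ agrees with an affine function with gradient $g_{\mathcal I}=c+V_W^Te$, where $W$ is the indicator matrix of $\mathcal I$. Consequently,
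\begin{equation}\label{clarke}
\partial_C\phi(x)=\co\{g_{\mathcal I}:\ x\in P_{\mathcal I},\ {\rm int}\,P_{\mathcal I}\neq\emptyset\}\subseteq\co M(x).
\end{equation}

\begin{defn}
A point $x\in X$ is {\em $\varepsilon$-Clarke stationary} if $\dist(0,\partial_C\phi(x)+N_X(x))\leq\varepsilon$. It is {\em $\varepsilon$-relaxed stationary} if $\dist(0,\co M(x)+N_X(x))\leq\varepsilon$.
\end{defn}
Relaxed stationarity is implied by Clarke stationarity and by both concepts of \cite{xdlw}.

\subsection{The class CLS}
A {\em line system} is a directed graph on a set of bit strings in which all in-degrees and out-degrees are at most one. It comes with a source $o$ and a potential $V$ with values in $\{0,\dots,2^n-1\}$ that increases strictly along arcs. Boolean circuits decide whether a string is a node and compute its successor, its predecessor and its potential. A {\em solution} is a sink, or a source different from $o$. Finding a solution is the graph form of the problem End-of-Potential-Line \cite{fgms}. This problem is complete for ${\rm PPAD}\cap{\rm PLS}$ \cite{goos}, and ${\rm PPAD}\cap{\rm PLS}={\rm CLS}$ \cite{fghs}.

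A reduction between search problems maps instances forward and solutions back in polynomial time. We call a problem {\em CLS-complete} if it reduces to End-of-Potential-Line and conversely. We do not require that its own solutions be efficiently verifiable. A problem that reduces both to a problem in PPAD and to a problem in PLS reduces to End-of-Potential-Line, because solving either one of two such instances is a problem in ${\rm PPAD}\cap{\rm PLS}$.

A Boolean function is called {\em shallow} if we can construct in polynomial time a circuit for it whose depth is an absolute constant, using NOT gates and AND gates of unbounded fan-in. Equality tests, comparisons of binary numbers, and the selection of the first marked item of a list are shallow. So is any fixed number of compositions of shallow functions. We use the following standard normal form.

\begin{lemma}\label{normal}
End-of-Potential-Line remains CLS-complete if membership, successor, predecessor and potential are shallow and the parity of $V$ changes along every arc.
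\end{lemma}
{\bf Proof.} Take one circuit, with $m$ topologically ordered gates of fan-in at most two, that computes from $p$ whether $p$ is a node, which neighbors it has, and the potentials of $p$ and its neighbors. Let ${\rm tab}_i(p)$ list the values of the first $i$ gates, padded with zeros. Replace each node $p$ by $(p,{\rm tab}_m(p))$. Subdivide each arc $p\to q$ by the $2m+1$ nodes
\[
(p,{\rm tab}_m(p),q,{\rm tab}_i(q)),\ i=0,\dots,m,\qquad
(p,{\rm tab}_i(p),q,{\rm tab}_m(q)),\ i=m-1,\dots,0,
\]
each of which also records its position $1,\dots,2m+1$ in unary. Original nodes have position $0$.

A correctly formatted string is a node exactly when every recorded gate is consistent with its inputs and a complete table confirms the node or the arc. Passing to a neighbor copies data from a complete table and evaluates or erases at most one gate. These operations are shallow. As the new potential, append the position to $V(p)$ as a block of low order binary digits. It increases and changes parity along arcs. The sources and sinks correspond to the original ones.
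\BOX

\section{Networks as lower level solution mappings}
A {\em network} of depth $D$ and bound $K\geq2$ is a function given with rational data in the form
\[
\psi(x)=c_0^Tx+e_0^T\zeta+{\rm const},\qquad \zeta=\xi_+,\qquad \xi=Ax+G\zeta+b_0 .
\]
Here each index $j$ has a layer $L(j)\in\{1,\dots,D\}$, we have $G_{jj'}=0$ unless $L(j')<L(j)$, and the Frobenius norms of $A,G,b_0,c_0,e_0$ are at most $K$.

A {\em formal derivative} at $x$ in a direction $\dot x$ is obtained from the chain rule
\[
\dot\zeta=W\dot\xi,\qquad \dot\xi=A\dot x+G\dot\zeta,\qquad \dot\psi=c_0^T\dot x+e_0^T\dot\zeta,
\]
where $W$ is diagonal, $W_{jj}=1$ if $\xi_j>0$, $W_{jj}=0$ if $\xi_j<0$, and $W_{jj}\in[0,1]$ is arbitrary if $\xi_j=0$. The vector representing the linear map $\dot x\mapsto\dot\psi$ is a {\em formal gradient}. We always implement $\min\{f,g\}$ as $f-(f-g)_+$ and $|f|$ as $2f_+-f$. A formal derivative of a minimum is then a convex combination of those of the entries that attain it.

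\subsection{An exact representation}
\begin{thm}\label{realize}
Let $\psi$ be a network of depth $D$ and bound $K$, let $\varepsilon_0\in(0,1]$ be rational, and put $\theta:=\varepsilon_0/(8K^{D+2})$ and $\omega:=\theta^D/K$. One can construct in polynomial time an instance of {\rm (BP)} satisfying $(\ref{norm})$ such that $\phi=\omega\psi+{\rm const}$ and, for every $x$, each element of $\omega^{-1}M(x)$ is within distance $\varepsilon_0$ of a formal gradient of $\psi$ at $x$.
\end{thm}
{\bf Proof.} Let $E:={\rm diag}(\theta^{L(j)})$ and $\hat G:=EGE^{-1}$, so that $\|\hat G\|\leq\theta K\leq1/8$. The lower level variable is a pair $(y,y')\geq0$. With $\hat\xi:=E(Ax+b_0)+\hat Gy$, the lower level objective is
\[
f(x,y,y'):=\tfrac12\|y\|^2+\tfrac12\|y'\|^2-\hat\xi^T(y-y')+\tfrac12\|\hat\xi\|^2 .
\]
Its Hessian in $(y,y')$ differs from $I$ by at most $3\|\hat G\|+\|\hat G\|^2\leq1/2$, and
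\begin{equation}\label{grad}
\nabla_yf=y-\hat\xi+\hat G^T(\hat\xi-y+y'),\qquad \nabla_{y'}f=y'+\hat\xi .
\end{equation}
So, up to a function of $x$, $f$ has the form in $({\rm P}_x)$ with $\|B\|,\|b\|\leq2\theta K\leq1$.

Take $y=E\xi_+$ and $y'=E(-\xi)_+$, where $\xi$ is computed by the network. Then $\hat\xi=E\xi=y-y'$, and (\ref{grad}) gives $\nabla_yf=y'$ and $\nabla_{y'}f=y$. The KKT conditions hold, so this is the lower level solution. The choice $c:=\omega c_0$, $e:=(\omega E^{-1}e_0,0)$ satisfies (\ref{norm}) and gives $\phi=\omega\psi+{\rm const}$.

Now let ${\rm diag}(W,W')\in\mathcal W(x)$. Since the multiplier of $y$ is $y'$, the matrix $W$ is admissible in the chain rule. Let $(\dot y,\dot y')$ solve (\ref{lin}) with $\|\dot x\|=1$, and put $\dot\zeta:=E^{-1}\dot y$ and $\dot\xi:=A\dot x+G\dot\zeta$. By (\ref{grad}), we have $\dot y'=-W'E\dot\xi$ and
\[
\dot\zeta=W\dot\xi-W\tilde G\big((I-W')\dot\xi-\dot\zeta\big),\qquad
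\tilde G:=E^{-2}G^TE^2,\quad \|\tilde G\|\leq\theta^2K .
\]
The chain rule with the same $W$ gives $\dot\zeta^0:=(I-WG)^{-1}WA\dot x$. Since $(WG)^D=0$, we have $\|(I-WG)^{-1}\|\leq K^D$. Therefore $\|\dot\zeta^0\|\leq K^{D+1}$ and
\[
\|\dot\zeta-\dot\zeta^0\|\leq2\theta^2K^{D+2}(1+\|\dot\zeta\|).
\]
As $2\theta^2K^{D+2}\leq1/2$, it follows that $\|\dot\zeta-\dot\zeta^0\|\leq8\theta^2K^{2D+3}$. Hence $|e_0^T(\dot\zeta-\dot\zeta^0)|\leq8\theta^2K^{2D+4}\leq\varepsilon_0$.
\BOX

\subsection{Boolean coefficients}
The next lemma lets a network use Boolean functions without differentiating through them.

\begin{lemma}\label{gate}
Let $\mu,\bar\mu,f_1,\dots,f_q$ be networks of constant depth and of polynomial size and bound. Let $\pi$ be a shallow predicate of the signs of $f_1,\dots,f_q$. Assume that
\begin{equation}\label{margin}
\mu<\bar\mu\leq\min_i|f_i|\quad\mbox{at every point where }\mu\geq0 .
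\end{equation}
Then $[\pi]\,\mu_+$, understood as $0$ where $\mu<0$, is computed by a network of the same kind. Its formal derivatives are those of $\mu_+$ at points where $\mu\geq0$ and $\pi$ holds, and they are zero at all other points.
\end{lemma}
{\bf Proof.} Represent false by $0$ and true by $\bar\mu$. Where $\mu\geq0$, the sign of $f_i$ is represented by $(f_i)_+-(f_i-\bar\mu)_+$. Negation is $g\mapsto\bar\mu-g$, and the conjunction of $g_1,\dots,g_p$ is $(\sum_ig_i-(p-1)\bar\mu)_+$. Let $g$ be the resulting value of $\pi$, and output $(\min\{\mu,2g-\bar\mu\})_+$. If $\mu<0$, or if $\mu\geq0$ and $\pi$ fails, the minimum is strictly negative. In the remaining case it is attained only by $\mu$.
\BOX

\section{Graphs of certificates}
Fix a line system as in Lemma \ref{normal}. For an integer $T\geq0$, let $\mathcal C_T$ consist of all solutions and all nodes of potential at least $T$. Its elements are called {\em certificates}. Let $p^+:=p$ if $p$ is a solution, and let $p^+$ be the successor of $p$ otherwise. Then $\mathcal C_{2^n}$ is the set of solutions, and
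\begin{equation}\label{next}
o\in\mathcal C_0,\qquad p\in\mathcal C_T\ \Longrightarrow\ p^+\in\mathcal C_{T+1}.
\end{equation}
We construct a graph $L_T$ with two properties. Every vertex contains a certificate, and any one certificate suffices to pair off all cliques explicitly.

\subsection{Construction}
Delete the arcs that leave nodes of potential at least $T$. In the remaining graph, let $\mathcal Z$ be the set of sinks and $\mathcal S$ the set of sources other than $o$. Then $\mathcal C_T=\mathcal Z\cup\mathcal S$. For each $s\in\mathcal S$, add a node $\hat s$, called a {\em connector}, and the arcs $\hat s\to s$ and $\hat s\to o$. The resulting digraph $\mathcal T$ is a tree when directions are ignored. Give connectors rank $0$ and every other node $p$ rank $V(p)+1$. The rank increases along arcs.

The graph $L_T$ has the following vertices:
\begin{itemize}
\item[] $z$, for $z\in\mathcal Z$;
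\item[] $\alpha(\gamma,p)$, for $\gamma\in\mathcal C_T$ and every node $p\notin\mathcal Z$ of $\mathcal T$;
\item[] $\beta(s,p)$, for $s\in\mathcal S$ and every node $p\notin\mathcal Z$ that equals $\hat s$ or is not a connector.
\end{itemize}
These vertices {\em carry} the certificates $z$, $\gamma$ and $s$, respectively. We use the convention $\alpha(\gamma,z)=\beta(s,z)=z$ for $z\in\mathcal Z$. For each arc $p\to q$ of $\mathcal T$, each $\gamma$, and each $s$ for which $\beta(s,p)$ is defined, there are the edges
\[
\alpha(\gamma,p)\sim\alpha(\gamma,q),\quad
\beta(s,p)\sim\beta(s,q),\quad
\alpha(\gamma,p)\sim\beta(s,p),\quad
\alpha(\gamma,p)\sim\beta(s,q).
\]
There are no other edges.

Give all of $\mathcal Z$ one color. Color any other vertex by its letter, $\alpha$ or $\beta$, and by whether $p$ is a connector, has even potential or has odd potential. This is a proper coloring with seven colors. Vertices are encoded by distinct strings of a common polynomial length $N\geq2$. For $T<2^{n+1}$, being a vertex of $L_T$, adjacency, the color and the carried certificate are shallow functions of $T$ and the strings.

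\begin{lemma}\label{order}
For each $\gamma\in\mathcal C_T$ there is a linear order on the vertices of $L_T$ with the following property. For every vertex except the least, its smaller neighbors induce a nonempty tree, all of whose vertices are within distance two of a designated center.
\end{lemma}
{\bf Proof.} List the vertices from small to large in four classes, breaking ties by their strings:
\begin{itemize}
\item[(0)] the vertex $\alpha(\gamma,o)$;
\item[(1)] the other vertices $\alpha(\gamma,p)$, including those in $\mathcal Z$, by increasing rank of $p$;
\item[(2)] the vertices $\beta(s,p)$ with $p\notin\mathcal Z$, by decreasing rank of $p$;
\item[(3)] the vertices $\alpha(\gamma',p)$ with $\gamma'\neq\gamma$ and $p\notin\mathcal Z$, by decreasing rank of $p$.
\end{itemize}
Classes (0) and (1) induce a copy of $\mathcal T$. A vertex of class (1) has exactly one smaller neighbor, namely the next vertex on the way to $\alpha(\gamma,o)$ in this copy.

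The smaller neighbors of $\beta(s,p)$ in class (2) are $\alpha(\gamma,p)$, the vertices $\beta(s,q)$ with $p\to q$, and the vertices $\alpha(\gamma,p')$ such that $p'\to p$ and $\beta(s,p')$ is defined. The first is adjacent to all the others. No two of the others are adjacent, because $\mathcal T$ has no triangle. They form a star with center $\alpha(\gamma,p)$.

Consider $\alpha(\gamma',p)$ in class (3). If $p$ is not a connector and $p\to q$, then the smaller neighbors are $\alpha(\gamma',q)$ and the vertices $\beta(s,q)$, $\beta(s,p)$ for $s\in\mathcal S$. They induce the tree with center $\alpha(\gamma',q)$ and branches
\[
\alpha(\gamma',q)\sim\beta(s,q)\sim\beta(s,p),\qquad s\in\mathcal S.
\]
If $p=\hat s$, they induce the path
\[
\alpha(\gamma',s)\sim\beta(s,s)\sim\beta(s,\hat s)\sim\beta(s,o)\sim\alpha(\gamma',o)
\]
with center $\beta(s,\hat s)$. In both displays, an edge between $\alpha(\gamma',z)$ and $\beta(s,z)$ shrinks to the single vertex $z$ when $z\in\mathcal Z$, and the graph remains a tree.
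\BOX

\subsection{Pairing the cliques}
We question a clique $\sigma$, possibly empty, by asking whether it meets sets $Y_1,\dots,Y_J$. The set $Y_i$ may depend on the earlier answers $\chi_1,\dots,\chi_{i-1}$. Let $\chi(\sigma)\in\{0,1\}^J$ be the string of answers $\chi_i=[\sigma\cap Y_i\neq\emptyset]$.

\begin{lemma}\label{pair}
There are a polynomially bounded $J$, sets $Y_i=Y_i(T,\gamma,\chi_1,\dots,\chi_{i-1})$ with shallow membership tests, and a shallow function $v^*=v^*(T,\gamma,\chi)$ with the following property. Let $T<2^{n+1}$ and $\gamma\in\mathcal C_T$, let $\sigma$ be a clique of $L_T$, and put $v^*=v^*(T,\gamma,\chi(\sigma))$. Then $\sigma\cup\{v^*\}$ is a clique of $L_T$, and
\begin{equation}\label{toggle}
\chi(\sigma\cup\{v^*\})=\chi(\sigma)=\chi(\sigma\setminus\{v^*\}).
\end{equation}
\end{lemma}
{\bf Proof.} Suppose that the vertices have binary keys of a common length. The largest key in $\sigma$, taken to be zero if $\sigma$ is empty, can be found digit by digit. To find the next digit, ask whether $\sigma$ contains a key that is at least the known prefix followed by $10\cdots0$. The answers depend only on the largest key. We perform two such searches.

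In the first search, the least vertex of Lemma \ref{order} has key zero. The key of any other vertex consists of its class, its rank (complemented in classes (2) and (3)), and its string. If the result is zero, let $v^*$ be the least vertex and let all keys of the second search be zero. In this case $\sigma\subseteq\{v^*\}$.

Otherwise the result names the largest vertex $v_1$ of $\sigma$, and $\sigma\setminus\{v_1\}$ is a clique in the tree of smaller neighbors of $v_1$. In the second search, the key of a noncentral vertex of this tree consists of its distance from the center and its string. All other keys are zero. If the result is zero, let $v^*$ be the center, so that $\sigma\subseteq\{v_1,v^*\}$. If the result names a vertex $v_2$, let $v^*$ be the neighbor of $v_2$ on the way to the center, so that $\sigma\subseteq\{v_1,v_2,v^*\}$.

In each case $\sigma\cup\{v^*\}$ is a clique, and inserting or deleting $v^*$ changes neither of the two largest keys. This gives (\ref{toggle}). By the explicit lists in the proof of Lemma \ref{order}, the keys and $v^*$ are obtained from a fixed number of successor, predecessor and potential evaluations, comparisons and case distinctions. They are therefore shallow.
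\BOX

\section{The hard objective function}
\subsection{Definition}
The variables are grouped into {\em registers} and {\em switches}. Each level $k=0,\dots,n$ has seven registers, one of each color. A register $j$ is a vector $z_j=(a_j,w_j)\in\R\times\R^N$. The switches are scalars $t_1,\dots,t_J$. Put
\[
\Lambda:=2N,\quad Q:=7(n+1)(J+8)\Lambda,\quad R:=Q+2,\quad
\kappa:=\frac1{4\Lambda Q},\quad \lambda:=\frac{\kappa}{20\Lambda}.
\]
Level $k$ has scale $\delta_k:=\lambda^{n-k}$, switch $i$ has scale $\eta_i:=\lambda^{n+i}$, and the finest scale is $\eta:=\lambda^{n+J+1}$.

The {\em amplitude} of a register $j$ of level $k$ is
\begin{equation}\label{amp}
m_j:=\min\Big\{\delta_k,\ a_j-\sum_{\nu=1}^N(a_j-|w_{j\nu}|)_+\Big\}.
\end{equation}
It satisfies $m_j\leq|w_{j\nu}|$ for all $\nu$, and its formal derivatives satisfy $|\dot m_j|\leq N\|\dot z_j\|_1$. If $m_j>0$, the {\em label} $\ell_j:={\rm sign}\,w_j\in\{\pm1\}^N$ is defined. The register is {\em full} if $m_j>\delta_k/2$, and a level is full if one of its registers is full. Switch $i$ {\em reads} $\chi_i:=[t_i>\eta_i/2]$.

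The full levels form a binary counter. The threshold of level $k$ is
\begin{equation}\label{counter}
T_k:=2^k+\sum_{k'>k,\ k'\ {\rm full}}2^{k'} .
\end{equation}
The {\em working level} $k^*$ is the lowest level that is not full. If all levels are full, the statement $k=k^*$ is false for every $k$. Let $\gamma_0$ be the certificate field in the label of the first full register of the lowest full level, and let $\gamma_0:=o$ if no level is full. From now on, $Y_i$ and $v^*$ are the objects of Lemma \ref{pair} for $T=T_{k^*}$, $\gamma=\gamma_0^+$ and the readings of the switches.

These Boolean quantities jump when a register or a switch crosses half of its scale. We turn off the terms that depend on them by means of the {\em guards}
\[
\Gamma(\delta):=\kappa\sum_{(f,\delta'):\ \delta'>\delta}\big(\delta'/4-|f-\delta'/2|\big)_+ .
\]
Here $(f,\delta')$ ranges over the pairs $(m_j,\delta_k)$, with $j$ a register of level $k$, and the pairs $(t_i,\eta_i)$. For distinct registers $j,j'$ of level $k$ and for a switch $i$, define
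\begin{align*}
C_{jj'}&:=[\ell_j\not\sim\ell_{j'}\mbox{ in }L_{T_k}]\ \big(\min\{m_j,m_{j'}\}-\eta-\Gamma(\delta_k)\big)_+,\\
O_{ji}&:=[k=k^*,\ \ell_j\in Y_i]\ \Big(\min\big\{m_j-\eta,\ \Lambda\min\{\eta_i-t_i,2\eta_i\}-\Gamma(\eta_i)\big\}\Big)_+,\\
\rho_j&:=m_j-2\eta-\Gamma(\delta_k)-\sum_{j'}C_{jj'}-\sum_iO_{ji},\\
U_j&:=[\ell_j\mbox{ is a vertex of }L_{T_k}\mbox{ of the color of }j]\ (\rho_j)_+,\\
h_j&:=[k=k^*,\ v^*\mbox{ has the color of }j]\ \big(3\eta-\Gamma(\eta)\big)_+\,(1,v^*)\in\R\times\R^N.
\end{align*}
We call $C_{jj'}$ a {\em conflict}, $O_{ji}$ an {\em offset}, $U_j$ a {\em reward} and $h_j$ a {\em target}. The objective function is
\begin{equation}\label{Phi}
\Phi:=\sum_j\big(\|z_j-h_j\|_1-\Lambda U_j\big)+\sum_{i=1}^J|t_i| .
\end{equation}
A register is attracted to its target, but a valid label is rewarded for growing once its amplitude passes a small ridge. Conflicts force the rewarded labels of a level to form a clique. Offsets make the switches answer the questions of Lemma \ref{pair} about this clique. The target then moves the register for $v^*$ beyond its ridge.

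\begin{lemma}\label{isnet}
The function $\Phi$ is computed by a network of constant depth and polynomial bound, constructible in polynomial time. Its formal derivatives are obtained from the displayed formulas by treating the brackets and $v^*$ as constants.
\end{lemma}
{\bf Proof.} Whether a register of level $k$ is full, and its label if it is, can be read from the signs of $m_j-\delta_k/2$ and $\min\{w_{j\nu},m_j-\delta_k/2\}$. These signals have absolute value at least $|m_j-\delta_k/2|$. A switch is read from $t_i-\eta_i/2$. Consecutive scales have ratio $\lambda$, so for each scale $\delta$,
\begin{equation}\label{guard}
\Gamma(\delta)\leq2\Lambda\delta\ \Longrightarrow\
|f-\delta'/2|\geq\frac{\delta}{4\lambda}-\frac{2\Lambda\delta}{\kappa}\geq3\Lambda\delta
\quad\mbox{whenever }\delta'>\delta .
\end{equation}
Apply Lemma \ref{gate}, with $\mu$ the argument of the outer positive part. For $C_{jj'}$, $O_{ji}$, $U_j$ and $h_j$, use respectively
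\[
\bar\mu=\min\{m_j,m_{j'}\},\qquad \min\{m_j,3\Lambda\eta_i\},\qquad m_j,\qquad 3\Lambda\eta,
\]
and $\delta=\delta_k,\ \eta_i,\ \delta_k,\ \eta$. For $h_j$, treat the two possible signs of each coordinate separately. In every case $\mu\geq0$ implies $\mu<\bar\mu\leq3\Lambda\delta$ and $\Gamma(\delta)\leq2\Lambda\delta$. The bracket is a shallow predicate of signals of scales larger than $\delta$ and of the labels displayed in it. The signals are covered by (\ref{guard}), and the labels are read directly from $w_j$ and $w_{j'}$, whose entries have absolute value at least $\bar\mu$. Thus (\ref{margin}) holds. The amplitudes do not depend on the guards, so the depth does not grow with the number of scales.
\BOX

\subsection{Descent away from solutions}
\begin{thm}\label{descent}
At every point of the box $[-R,R]^d$, at least one of the following holds.
\begin{itemize}
\item[{\rm (a)}] There is a feasible direction of norm at most $R\Lambda$ in which every formal derivative of $\Phi$ is at most $-1/2$.
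\item[{\rm (b)}] Some register of level $n$ has amplitude $1$, and its label is a vertex of $L_{2^n}$.
\end{itemize}
\end{thm}
{\bf Proof.} Suppose that (a) fails. Each direction below changes at most one register and one switch. It has $|\dot t_i|\leq1$, and $|\dot m_j|\leq\Lambda$ unless $m_j<0$, in which case $m_j$ affects no term of $\Phi$. Hence $|\dot\Gamma(\delta)|\leq2\kappa\Lambda$. Each $\rho_j$ contains at most $J+7$ guards and each $h_j$ contains at most $N+1\leq\Lambda$, so the guards contribute at most $2\kappa\Lambda Q=1/2$ to $\dot\Phi$. We may therefore treat the guards as constants. It suffices for a contradiction to find such a direction with $\dot\Phi\leq-1$.

{\em Step 1: the point is interior.} If $|t_i|=R$, moving $t_i$ inward at unit speed changes only the term $|t_i|$. If $\|z_j\|_\infty=R$, take $\dot z_j=-z_j$. Since $\|h_j\|_\infty\leq3\eta$, the term $\|z_j-h_j\|_1$ has derivative at most $-R+1$. The second entry in (\ref{amp}) is a homogeneous network, so $|\dot m_j|\leq1$ if $m_j\geq0$. The rewards thus contribute at most $Q$, and $\dot\Phi\leq-1$. It follows that the point is interior, and all directions are feasible.

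{\em Step 2: the states of a register.} Call $j$ {\em active} if $\rho_j\geq0$ and the bracket in $U_j$ equals $1$. Only active registers have rewards with nonzero formal derivatives.

Let $j$ be active. Consider a conflict $C_{jj'}$ or an offset $O_{ji}$ whose bracket is $1$ and whose positive part has a nonnegative argument. If the entry involving $m_j$ attained the minimum, we would get $\rho_j\leq-\eta$. So the formal derivatives of these terms do not involve $\dot m_j$, and in the case of a conflict $m_{j'}<m_j$. Two active registers of the same level have amplitudes at least $2\eta+\Gamma(\delta_k)$, so a conflict between them would make each amplitude smaller than the other. Hence the active labels of each level form a clique, and the conflicts between them have bracket $0$.

Consequently, moving an active register affects the rewards only through the leading term $m_j$ of its own $\rho_j$. Moving an inactive register affects them only through conflicts, which are nondecreasing in its amplitude. We obtain two rules.
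\begin{itemize}
\item[(R1)] If $j$ is inactive and $m_j>0$, then $h_j\neq0$, $\ell_j=v^*$ and $m_j\leq3\eta$.
\item[(R2)] If $j$ is active and of level $k$, then $\rho_j=0$ or $m_j=\delta_k$.
\end{itemize}
If (R1) fails, then $\ell_{j\nu}(w_{j\nu}-h_{j\nu})>0$ for some $\nu$, where $h_{j\nu}$ is the target of $w_{j\nu}$. The direction $\dot w_{j\nu}=-\ell_{j\nu}$ decreases $\|z_j-h_j\|_1$ at unit rate and has $\dot m_j\leq0$, so it decreases no reward. If (R2) fails, the direction $\dot z_j=(1,\ell_j)$ gives $\dot\rho_j=\dot m_j=1$ and $\dot\Phi\leq N+1-\Lambda\leq-1$.

{\em Step 3: the counter.} We show for $k=n,n-1,\dots,0$ that $\Gamma(\delta_k)=0$ and that every register of level $k$ either is active with $m_j=\delta_k$ or has $m_j<\delta_k/4$. The first claim follows from the second claim for the higher levels. For the second claim, by (R1) and (R2) it remains to consider an active $j$ with $\rho_j=0$. Its conflicts come from inactive registers and are at most $2\eta$ each, by (R1). Hence
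\[
m_j\leq14\eta+2\Lambda\sum_i\eta_i\leq(14+4\Lambda)\lambda\delta_0<\delta_k/4 .
\]
In particular, the label of a full register of level $k$ carries a certificate in $\mathcal C_{T_k}$. If all levels are full, then (b) holds because $\delta_n=1$ and $T_n=2^n$. Assume from now on that $k^*$ exists. We derive a contradiction.

If no level is full, then $T_{k^*}=1$ and $\gamma_0=o\in\mathcal C_0$. Otherwise (\ref{counter}) shows that the lowest full level has threshold $T_{k^*}-1$. Indeed, for $k^*=0$ this is immediate, and for $k^*>0$ it follows from $\sum_{k<k^*}2^k=2^{k^*}-1$. In both cases (\ref{next}) gives $\gamma=\gamma_0^+\in\mathcal C_{T_{k^*}}$. Thus Lemma \ref{pair} applies to the clique $\sigma$ of active labels of level $k^*$. All active registers of this level have $\rho_j=0$.

{\em Step 4: the switches.} We show for $i=1,\dots,J$ that $\Gamma(\eta_i)=0$ and
\begin{equation}\label{switch}
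t_i=0\ \mbox{ if }\sigma\cap Y_i=\emptyset,\qquad
\eta_i-\eta\leq t_i\leq\eta_i\ \mbox{ otherwise.}
\end{equation}
The guard vanishes by Step 3 and by (\ref{switch}) for the earlier switches. If $t_i<0$, increasing $t_i$ decreases $|t_i|$ and increases no offset. If $t_i>\eta_i$, or if $t_i>0$ and $\sigma\cap Y_i=\emptyset$, decreasing $t_i$ decreases $|t_i|$ and changes no reward. Hence $0\leq t_i\leq\eta_i$, and the first case of (\ref{switch}) holds.

Now let $j$ be an active register of level $k^*$ with $\ell_j\in Y_i$. We claim that
\begin{equation}\label{trade}
z_j\neq h_j\ \Longrightarrow\ t_i=\eta_i .
\end{equation}
If $z_j\neq h_j$ and $t_i<\eta_i$, take $\dot t_i=1$ and $\dot z_j=2(h_j-z_j)/\|h_j-z_j\|_1$. Then $\dot O_{ji}=-\Lambda$ and $\dot m_j\geq-\Lambda$, so $\dot\rho_j\geq0$. No other reward decreases, and $\dot\Phi\leq1-2=-1$. This proves (\ref{trade}). If instead $z_j=h_j$, then $m_j\leq3\eta$, and $\rho_j=0$ yields $\Lambda(\eta_i-t_i)=O_{ji}\leq\eta$. This completes the proof of (\ref{switch}).

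{\em Step 5: the paired vertex gives descent.} By (\ref{switch}), the switches read $\chi(\sigma)$ and $\Gamma(\eta)=0$. Let $j^*$ be the register of level $k^*$ with the color of $v^*$. Then $h_{j^*}=3\eta(1,v^*)$, and all other targets vanish. Since $\sigma\cup\{v^*\}$ is a clique and the coloring is proper, $j^*$ has label $v^*$ if it is active. By (R1), the same is true whenever $m_{j^*}>0$, and every other inactive register has $m_j\leq0$.

Suppose that $v^*\in Y_i$. By (\ref{toggle}), $\chi_i=1$ and $Y_i$ also contains a vertex of $\sigma\setminus\{v^*\}$. The register $j\neq j^*$ of that vertex has $z_j\neq0=h_j$, so $t_i=\eta_i$ by (\ref{trade}). Hence all offsets of $j^*$ vanish. All conflicts involving $j^*$ vanish as well, and so do their formal derivatives. This is clear if $m_{j^*}\leq0$. Otherwise it holds because $v^*$ is adjacent to the other active labels and the other inactive registers have nonpositive amplitude.

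Thus, if $m_{j^*}>0$, we have $\rho_{j^*}=m_{j^*}-2\eta$, which is zero if $j^*$ is active and negative otherwise. In every case $m_{j^*}\leq2\eta$, and so $z_{j^*}\neq h_{j^*}$. Take
\[
\dot z_{j^*}=(h_{j^*}-z_{j^*})/\|h_{j^*}-z_{j^*}\|_1 .
\]
This decreases $\|z_{j^*}-h_{j^*}\|_1$ at unit rate and affects no reward except possibly $U_{j^*}$. If $j^*$ is active, every formal derivative of $m_{j^*}$ is the derivative of a linear function
\[
(a,w)\mapsto a-\sum_\nu W_\nu\,(a-v^*_\nu w_\nu),\qquad W_\nu\in[0,1],
\]
whose value at $z_{j^*}$ is $m_{j^*}=2\eta$. Its value at $h_{j^*}$ is $3\eta$. Therefore $\dot\rho_{j^*}=\dot m_{j^*}>0$ and $\dot U_{j^*}\geq0$. We obtain $\dot\Phi\leq-1$, a contradiction.
\BOX

\section{The complexity of stationarity}
\begin{thm}\label{main}
Let the input consist of rational data for {\rm (BP)} satisfying $(\ref{norm})$ and a positive integer $1/\varepsilon$ written in unary. Each of the following problems is CLS-complete.
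\begin{itemize}
\item[{\rm (a)}] Compute an $\varepsilon$-Clarke stationary point.
\item[{\rm (b)}] Compute a point within distance $\varepsilon$ of an $\varepsilon$-Clarke stationary point.
\item[{\rm (c)}] Compute a point within distance $\varepsilon$ of an $\varepsilon$-relaxed stationary point.
\end{itemize}
\end{thm}
{\bf Proof.} By (\ref{clarke}), a solution of (a) solves (b), and a solution of (b) solves (c). It suffices to show that (c) is CLS-hard and that (a) reduces to problems in PLS and in PPAD.

(i) {\em Hardness of} (c). Given a line system as in Lemma \ref{normal}, let $\psi(x):=\Phi(Rx)$. By Lemma \ref{isnet}, this is a network of constant depth and polynomial bound. Apply Theorem \ref{realize} with $\varepsilon_0=1/(4\Lambda)$. Then $1/\omega$ is polynomially bounded, so we can choose a polynomially bounded integer $1/\varepsilon$ with
\[
\varepsilon<\min\{\omega/(4\Lambda),\ 1/R\}.
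\]
Let $\bar x$ be $\varepsilon$-relaxed stationary. Suppose that alternative (a) of Theorem \ref{descent} holds at $R\bar x$. Then there is a feasible unit direction $v$ at $\bar x$ in which all formal derivatives of $\psi$ are at most $-1/(2\Lambda)$. Every $g\in\co M(\bar x)+N_X(\bar x)$ then satisfies $g^Tv\leq-\omega/(4\Lambda)<-\varepsilon$, which is impossible.

So alternative (b) holds at $R\bar x$. Some register of level $n$ has $|w_{j\nu}|\geq1$ for all $\nu$, and its label carries a solution of the line system. If $\|x-\bar x\|\leq\varepsilon$, this register has the same signs at $Rx$ as at $R\bar x$. Inspecting the seven registers of level $n$ therefore recovers a solution from $x$.

(ii) {\em Computing pieces.} Given rational $x$ and $v$, we can find in polynomial time a full-dimensional piece containing $x+tv$ for all small $t\geq0$. To do so, solve the lower level problem exactly \cite{ktk} at
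\[
x':=x+\tau v+(\tau^2,\dots,\tau^{d+1}),
\]
and let $\mathcal I$ be the support of $y(x')$. Each affine function occurring in the description of a piece becomes a polynomial in $\tau$ whose coefficients have polynomial size. For a sufficiently small $\tau>0$ with polynomially many bits, the sign of each such polynomial is that of its first nonzero coefficient. Thus the functions defining $P_{\mathcal I}$ are identically zero or positive at $x'$, and they are nonnegative at $x+tv$ for small $t\geq0$.

(iii) {\em Reduction to PLS.} The states are the index sets $\mathcal I$ for which $P_{\mathcal I}$ is full-dimensional and meets $X$. The cost of a state is $\min_{P_{\mathcal I}\cap X}\phi$. Linear programming computes this cost and a minimizer $x$ of polynomial size. After scaling and rounding, the costs can be taken to be integers in the same order.

Put $v_0:=0$. For $i=0,\dots,9/\varepsilon^2-1$, compute the piece of part (ii) for $(x,v_i)$, and let $g_{i+1}\in\partial_C\phi(x)$ be its gradient. If $g_{i+1}^Tv_i<0$, this piece has smaller cost, and we declare it the improving neighbor. Otherwise let $v_{i+1}$ be the projection of $-(g_1+\dots+g_{i+1})$ onto the tangent cone of $X$ at $x$. Since $-(g_1+\dots+g_i)-v_i\in N_X(x)$ and $\|g_{i+1}\|\leq3$,
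\[
\|v_{i+1}\|^2=\dist\big(-(g_1+\dots+g_{i+1}),N_X(x)\big)^2\leq\|v_i-g_{i+1}\|^2\leq\|v_i\|^2+9 .
\]
If no improving neighbor is found, the average of the $g_i$ is within distance $\varepsilon$ of $-N_X(x)$. Hence every local optimum yields an $\varepsilon$-Clarke stationary point.

(iv) {\em Reduction to PPAD.} Take the Kuhn triangulation of $X$ with a small mesh $\tau\leq\varepsilon$. At each grid point, choose a full-dimensional piece containing it by part (ii). Interpolate the gradients of these pieces linearly to obtain a map $\bar g$, and let $\Theta(x)$ be the projection of $x-\bar g(x)$ onto $X$. The map $\Theta$ is computable in time polynomial in the input length, the size of $x$ and $\log(1/\tau)$, and it has Lipschitz modulus polynomial in $d/\tau$. For such maps, finding $x$ with $\|\Theta(x)-x\|\leq\tau$ is in PPAD \cite[Proposition 2.2]{ey}.

Given such an $x$, consider the pieces chosen at the vertices of the simplex containing $x$, together with the smallest face of $X$ containing $\Theta(x)$. All these polyhedra are within distance $\sqrt d\,\tau$ of $x$. Their joint description has polynomial size independent of $\tau$. An infeasible rational linear system cannot be satisfied up to an error below $2^{-p}$, where $p$ is polynomial in its size. Hence, for a suitable $\tau$ with polynomially many bits, the polyhedra have a common point $\bar x$, which linear programming finds. We have $\bar g(x)\in\partial_C\phi(\bar x)$ by (\ref{clarke}), and
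\[
x-\Theta(x)-\bar g(x)\in N_X(\Theta(x))\subseteq N_X(\bar x).
\]
So $\bar x$ is $\tau$-Clarke stationary.
\BOX

By part (c), it is CLS-hard to get within distance $\varepsilon$ of a C-stationary or B-stationary point in the sense of \cite{xdlw}. The theorem also restricts every smoothing scheme, whether or not it comes from a barrier.

\begin{corollary}\label{nosmooth}
Suppose that there is a polynomial $P$ in the input length and $1/\varepsilon$ such that every instance of Theorem $\ref{main}$ has a differentiable surrogate $\tilde\phi$ on $X$ with the following properties.
\begin{itemize}
\item[{\rm (i)}] The norm and the Lipschitz modulus of $\nabla\tilde\phi$ are at most $P$. One algorithm evaluates $\nabla\tilde\phi$ in time polynomial in $P$, the size of the point and the number of requested digits.
\item[{\rm (ii)}] Every $x\in X$ with $\dist(0,\nabla\tilde\phi(x)+N_X(x))\leq1/P$ is within distance $\varepsilon$ of an $\varepsilon$-relaxed stationary point.
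\end{itemize}
Then every problem in CLS can be solved in polynomial time.
\end{corollary}
{\bf Proof.} By (i), the projected gradient method with step size $1/P$ and polynomially many digits finds a point as in (ii) in polynomial time. This solves problem (c) of Theorem \ref{main}.
\BOX

\begin{corollary}\label{relu}
There is a constant $D_0$ such that the following problem is CLS-complete for every fixed $D\geq D_0$. Given a network $\psi$ of depth $D$ and bound $K$, with $K$ and $1/\varepsilon$ written in unary, compute a point within distance $\varepsilon$ of an $\varepsilon$-Clarke stationary point of $\psi$ on $X$.
\end{corollary}
{\bf Proof.} Theorem \ref{realize} represents $\omega\psi+{\rm const}$ in the form (BP), with $1/\omega$ polynomially bounded. So the problem reduces to Theorem \ref{main}(b). The hard instances in the proof of Theorem \ref{main} arise in this way from networks of constant depth, which gives the converse reduction.
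\BOX

\section{Conclusions}
For a strongly convex quadratic lower level problem with nonnegativity constraints and bounded condition number, approaching approximate Clarke stationary points of the bilevel program is CLS-complete at inverse polynomial accuracy. LICQ and SSOSC therefore do not suffice for a polynomial version of the asymptotic guarantees of barrier smoothing, unless CLS is solvable in polynomial time. A polynomial guarantee would require further structure, a perturbation of the data, or a weaker concept such as Goldstein stationarity. Our proof needs $\varepsilon$ to decrease polynomially with the size of the instance. We do not know whether the problem remains CLS-complete under (\ref{norm}) when $\varepsilon$ is an absolute constant.

\end{document}
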